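\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbf{E}}

\title{Leader Election with Small Error Converges in Logarithmic Expected Time in Finite-State Population Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves that a constant number of states suffices for time-optimal leader election in the population protocol model, provided that a small probability of error is allowed. For every constant $c$ we give a protocol whose outputs converge in $O(\log n)$ expected parallel time and which elects exactly one leader with probability $1-O(n^{-c})$. It has deterministic transitions and no knowledge of the population size $n$. Previously, $O(\log n)$ expected time was known with $\Theta(\log\log n)$ states (and no error), while the best bound for a constant number of states was $O(\log^2 n)$. For every constant $\eta>0$ and large $n$, a variant even stabilizes within $O(\log n)$ time with probability at least $1-\eta$. Thus the $\Omega(\log n)$ lower bound of Sudo and Masuzawa, which allows errors and any number of states, is attained by finite automata.
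\end{abstract}

\section{Introduction}

We study the \emph{population protocol} model of Angluin et al.~\cite{AAD}. There are $n$ anonymous agents, all running the same automaton. In each step a uniformly random ordered pair of agents interacts, and both update their states. Parallel time is the number of steps per agent. In the original model the automaton does not depend on $n$, as is natural when agents are molecules. We call such a protocol \emph{finite-state}.

Our subject is leader election: all agents start in the same state, and exactly one of them should end up as the leader. An execution \emph{converges} when its outputs change for the last time. It \emph{stabilizes} when it has one leader and no schedule at all could change an output again.

\subsection{Related Work}

Tables~\ref{tab:upper} and~\ref{tab:lower} list the closest results. Finite-state protocols that never err need linear time to stabilize~\cite{DS}, and polylogarithmic time requires $\Omega(\log\log n)$ states~\cite{AAEGR}. Most work has therefore let the number of states grow with $n$. Sudo et al.~\cite{SOIKM} reached $O(\log n)$ expected time with $O(\log n)$ states. Berenbrink, Giakkoupis and Kling~\cite{BGK} reduced the number of states to $O(\log\log n)$.

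Sudo and Masuzawa~\cite{SM} proved that stabilization takes $\Omega(\log n)$ time for any number of states. They point out that their bound remains true if the protocol may fail with small probability. The other two lower bounds assume that it never fails. This leads to the question that we address: when errors are allowed, is the logarithmic bound the only obstacle, or does attaining it still require growing memory?

Angluin, Aspnes and Eisenstat~\cite{fast} asked whether their fast finite-state computations can do without an initial leader. Kosowski and Uzna\'nski~\cite{KU} showed that they can. Their leader election converges with high probability in $O(\log^2 n)$ time after a polylogarithmic initialization. We know of no faster finite-state protocol.

Two difficulties stand in the way of logarithmic time. First, a broadcast takes $\Theta(\log n)$ time, so we can afford only constantly many rounds in expectation. We would like to reduce $n$ candidates to $\Theta(1)$ in a single round. If candidates drop out at unit rate, the process must be stopped at time $\ln n\pm O(1)$. A finite automaton cannot count that far, and the usual phase clock guarantees give only constant-factor accuracy.

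Second, the clock must be started. Every state that a finite-state protocol can produce is held by $\Omega(n)$ agents after constant time~\cite{Doty}, so any start signal is sent too early. Nor can we use a leaderless clock that recovers from every configuration, because such clocks need $\Omega(\log\log n)$ states~\cite{GGS}.

\begin{table}[t]
\centering
\caption{Leader election protocols. Here $c,\gamma,\eta>0$ are arbitrary constants.}
\label{tab:upper}
\medskip
\begin{tabular}{lclc}
\hline
 & States & Parallel time & Error\\
\hline
\cite{AAD} & $O(1)$ & $O(n)$, expected stabilization & $0$\\
\cite{SOIKM} & $O(\log n)$ & $O(\log n)$, expected stabilization & $0$\\
\cite{BGK} & $O(\log\log n)$ & $O(\log n)$, expected stabilization & $0$\\
\cite{KU} & $O(1)$ & $O(n^{\gamma})$, expected convergence & $0$\\
\cite{KU} & $O(1)$ & $O(\log^2 n)$ after initialization, convergence & $1/\mathrm{poly}(n)$\\
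Theorem~\ref{thm:main} & $O(1)$ & $O(\log n)$, expected convergence & $O(n^{-c})$\\
Theorem~\ref{thm:stab} & $O(1)$ & $O(\log n)$, stabilization & $\eta$\\
\hline
\end{tabular}
\end{table}

\begin{table}[t]
\centering
\caption{Lower bounds on the expected stabilization time.}
\label{tab:lower}
\medskip
\begin{tabular}{lccc}
\hline
 & States & Parallel time & Errors allowed\\
\hline
\cite{DS} & $O(1)$ & $\Omega(n)$ & no\\
\cite{AAEGR} & $<\frac12\log\log n$ & $\Omega(n/\mathrm{polylog}\,n)$ & no\\
\cite{SM} & any number & $\Omega(\log n)$ & yes\\
\hline
\end{tabular}
\end{table}

\subsection{Our Contribution}

For every constant $c$ we give a finite-state protocol that converges in $O(\log n)$ expected time and errs with probability $O(n^{-c})$ (Theorem~\ref{thm:main}). The expectation includes the executions that err. The logarithmic bound concerns expected convergence; with high probability this protocol stabilizes, and stops changing states, within $O(\log^2 n)$ time. For any constant error $\eta>0$, a variant stabilizes in $O(\log n)$ time (Theorem~\ref{thm:stab}), which matches~\cite{SM}. A short argument shows that finite-state protocols also need $\Omega(\log n)$ time to converge to one leader (Theorem~\ref{thm:lower}).

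The main new tool is a \emph{lottery} that selects each agent with probability $\Theta(1/n)$ without knowing $n$. Run the three-state approximate majority rule of~\cite{majority} from random votes. The gap between the two votes grows from about $\sqrt n$ to $\Theta(n)$, and its expected relative growth rate is exactly the density of blank agents. The time integral of this density is therefore $\frac12\ln n\pm O(1)$ with constant probability. An observer meets blank agents at twice that rate. In this case it \emph{never meets a blank} with probability $\Theta(1/n)$.

A second, slower copy of the majority rule starts the clock. While this copy is undecided, it keeps resetting the clock and thins out the set of agents that drive it. It stays undecided long enough to erase every trace of a premature start.

The other ingredients are borrowed. Clocks driven by a small set of agents, a \emph{junta}, come from~\cite{fast,GS}, and a junta that eventually dies out appears in~\cite{KU}. Testing a selection for uniqueness and repeating it on failure follows~\cite{BCER}. Dividing agents into classes and using interaction roles as coins follows~\cite{SOIKM}. As we recall it, the conference version of~\cite{majority} already suggests, on the basis of simulations, using the majority rule to start a clock without a leader. We claim no credit for that suggestion.

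\section{Preliminaries}

A \emph{protocol} consists of a finite state set $Q$, an initial state, a transition function $Q\times Q\to Q\times Q$, and an output function $Q\to\{L,F\}$. It is \emph{finite-state} if none of these depends on $n$. All agents begin in the initial state. Each step applies the transition function to a uniformly random ordered pair of distinct agents, the \emph{initiator} and the \emph{responder}. An agent with output $L$ is a \emph{leader}.

The \emph{convergence time} is the number of steps up to the last change of an output, divided by $n$. An execution \emph{succeeds} if this time is finite and exactly one leader remains. A configuration is \emph{safe} if it has one leader and no sequence of interactions changes any output. The \emph{stabilization time} is the number of steps needed to reach a safe configuration, divided by $n$. A configuration is \emph{silent} if no interaction changes any state. A silent configuration with one leader is safe.

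We work in continuous time. Each unordered pair \emph{meets} according to an independent Poisson process of rate $2/n$. Each meeting has an independent fair \emph{orientation}, which selects the initiator. Steps then occur at total rate $n-1$, and the waiting times are independent of the chosen pairs. Hence expected continuous time is $n/(n-1)$ times expected parallel time. For $t\ge1$, at most $2nt$ steps occur by time $t$, except with probability $e^{-\Omega(n)}$. So it suffices to prove our upper bounds in continuous time. The \emph{drift} of a quantity is its conditional expected rate of change.

The \emph{majority rule}~\cite{majority} acts on values $x$, $y$ and $b$ (\emph{blank}). With the initiator written first, its nontrivial transitions are
\[
(x,y)\to(x,b),\qquad (y,x)\to(y,b),\qquad (x,b)\to(x,x),\qquad (y,b)\to(y,y).
\]
The first two are \emph{erasures} and the last two are \emph{recruitments}. The rule never removes the last non-blank value. \emph{Consensus} means that all values are $x$ or all are $y$.

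Fix a constant $c\ge6$. \emph{With high probability} (w.h.p.) means with probability $1-O(n^{-c-1})$. Hidden constants may depend on $c$, and $n$ is assumed to be large.

\begin{lemma}\label{lem:known}
There is a constant $\alpha\ge c+3$, depending only on $c$, with the following property. Let $U$ be a set of $k=\Theta(n)$ agents. Each of these events occurs w.h.p.\ within time $\alpha(n/k)\ln n$:
\begin{enumerate}
\item the majority rule in $U$, started from any values that are not all blank, reaches consensus;
\item a message held by one member of $U$, and passed on at every meeting within $U$, reaches all of $U$;
\item every agent has at least any prescribed constant number of meetings with members of $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Events 1 and 2 take $O(k\log k)$ interactions within $U$ with probability $1-O(k^{-c-1})$, by \cite[Theorem~1]{majority} and \cite[Lemma~2]{fast}. The number of such interactions in the given time is Poisson with mean $\alpha(k-1)\ln n$. For event 3, the number of meetings of one agent is Poisson with mean $(2-o(1))\alpha\ln n$, and we take a union bound.
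\end{proof}

\section{Upper Bound}

This section is devoted to the following proposition. Assuming $c\ge6$ loses no generality.

\begin{proposition}\label{prop:goal}
There are a finite-state protocol $P$ and a constant $C$ such that:
\begin{enumerate}
\item the expected convergence time of $P$ is $O(\log n)$;
\item with probability $1-O(n^{-c})$, $P$ reaches a silent configuration with one leader within time $C\ln^2n$;
\item for every $r\ge1$, $P$ succeeds with convergence time at most $Cr\ln n$ with probability at least $1-2^{-r}-O(n^{-c})$.
\end{enumerate}
\end{proposition}

\subsection{The Lottery}

We begin with the estimate behind the lottery. It allows the majority rule to be switched on gradually, since agents learn of a new round at different times.

\begin{lemma}\label{lem:lottery}
Consider at most $n$ agents with given values in $\{x,y\}$ at time $0$, and a bounded stopping time $\rho$. Suppose that until $\rho$ the majority rule is applied exactly at the meetings of \emph{active} pairs. Suppose that the set of active unordered pairs is determined by the past and includes every pair containing a blank. Let $X,Y,B$ count the three values, and put
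\[
D=X-Y,\qquad A(t)=\frac1n\int_0^tB(s)\,ds.
\]
Then $\E\bigl[(D(\rho)e^{-A(\rho)}-D(0))^2\bigr]\le 2n$.
\end{lemma}

\begin{proof}
The two orientations of an active pair with values $x$ and $y$ change $D$ by $+1$ and $-1$, so erasures contribute no drift. Recruitments raise $D$ at rate $XB/n$ and lower it at rate $YB/n$. The drift of $D$ is thus $DB/n$, and $De^{-A}$ is a martingale up to $\rho$. Its jumps have size $e^{-A}$. Therefore the expectation in question is $\E[S_{\rm era}+S_{\rm rec}]$, where $S_{\rm era}$ and $S_{\rm rec}$ are the sums of $e^{-2A}$ over the erasures and the recruitments up to $\rho$.

Recruitments occur at rate $(X+Y)B/n\le nA'(t)$. Hence
\[
\E[S_{\rm rec}]\le n\,\E\int_0^\rho e^{-2A(t)}A'(t)\,dt\le \frac n2 .
\]
The first erasure of each agent contributes at most $1$ to $S_{\rm era}$. Match each later erasure with the preceding recruitment of the same agent. That recruitment contributes at least as much, because $A$ is nondecreasing. So $S_{\rm era}\le n+S_{\rm rec}$, and the lemma follows.
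\end{proof}

By the central limit theorem, there is an absolute constant $q_0>0$ such that, for large $n$ and $n/3\le k\le n$, a sum of $k$ independent fair signs has absolute value in $[4\sqrt n,5\sqrt n]$ with probability at least $q_0$. Put $q=q_0e^{-441}/4$. This will be a lower bound on the success probability of a round. We make no attempt to optimize constants.

\subsection{The Protocol}

Choose positive integers $a,a'$ such that
\[
\delta=2^{-a}\le\frac1{40\alpha},\qquad p=2^{-a'}\le\min\Bigl\{\frac1{80\alpha},\frac{q}{20c}\Bigr\}.
\]
A further integer constant $w$ is fixed in~\eqref{eq:const} below. Let $m=6w$.

\paragraph{Classes.}
Each agent records its roles in its first $a+a'+1$ interactions as a binary word. An interaction in which some participant is still recording has no other effect. The completed word determines a permanent class.
\begin{itemize}
\item If the first $a$ bits are $0$, the agent is a \emph{timer}. It is \emph{marked} if the next $a'$ bits are also $0$. It holds an \emph{opinion} in $\{x,y,b\}$, initially $x$ or $y$ according to the last bit.
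\item If the first bit is $1$, the agent is a \emph{clock agent}.
\item Otherwise it is a \emph{candidate}. It has bits \texttt{leader}, \texttt{ticket}, \texttt{coin} and \texttt{enabled}, all initially $0$.
\end{itemize}
The leaders are the candidates with $\texttt{leader}=1$.

A clock agent keeps a \emph{log} of the opinions seen in its last $30$ meetings with timers, initially all blank. It is \emph{cold} if these are all $x$ or all $y$, and \emph{hot} otherwise. It also stores:
\begin{itemize}
\item a \emph{phase} in $\{0,\dots,m-1\}\cup\{\bot\}$, initially $0$;
\item whether it belongs to the \emph{junta} $J$ (initially yes) and whether it is \emph{armed} (initially no);
\item a \emph{vote} in $\{x,y,b\}$, initially $x$, and a set $\texttt{seen}\subseteq\{0,1\}$, initially empty.
\end{itemize}
For $i=1,2,3$, a clock agent is \emph{in zone $i$} if its phase lies in $[(2i-1)w,2iw)$. Thus consecutive zones on the cycle of phases are separated by $w$ phases that belong to no zone.

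\paragraph{Rules.}
The instructions of each rule are executed in order. Two candidates do nothing when they meet.
\begin{description}
\item[Rule 1 (two timers).] Apply the majority rule to their opinions.

\item[Rule 2 (a clock agent $u$ and a timer).] If the timer is marked, then $u$ leaves the junta in either of two cases: $u$ is hot, or $u$ is armed and in zone 3. If $u$ is in zone 1, it becomes armed, empties \texttt{seen}, and sets its vote to $x$ if it is the initiator and to $y$ otherwise. If $u$ is in zone 3, it becomes unarmed. Finally $u$ updates its log.

\item[Rule 3 (two clock agents).] If at least one is in zone 2, apply the majority rule to their votes and replace both \texttt{seen} sets by their union. Then apply the first case that fits:
\begin{enumerate}
\item if one of them is hot, both phases become $0$;
\item if one phase is $\bot$, or the phases have cyclic distance at least $w$, both become $\bot$;
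\item if the phases differ, the agent that is behind (by less than $w$) adopts the other's phase;
\item if one of them is in the junta, both phases increase by $1$ modulo $m$. We call this a \emph{tick}.
\end{enumerate}

\item[Rule 4 (a candidate $v$ and a clock agent $u$).] The action depends on the zone of $u$.
\begin{itemize}
\item Zone 1: $v$ sets $\texttt{ticket}=1$ and stores its role in \texttt{coin}.
\item Zone 2: if the vote of $u$ is blank, $v$ sets $\texttt{ticket}=0$. If $v$ is a leader, its coin is added to $u.\texttt{seen}$.
\item Zone 3: if $v$ is enabled and $|u.\texttt{seen}|\ne1$, then $v$ sets $\texttt{leader}=\texttt{ticket}$.
\end{itemize}

\item[Rule 5 (a candidate and a timer).] If the timer is marked, the candidate becomes enabled.
\end{description}

This defines a finite-state protocol $P$. In each turn of the clock, zone 1 prepares a lottery, and zone 2 runs it while broadcasting the leaders' coins. Zone 3 replaces the leaders by the lottery winners if the coins reveal that there is no leader or more than one. The value $\bot$ and the bit \texttt{enabled} serve only to make failed executions stop.

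\subsection{Starting the Clock}

Let $\Lambda=10\alpha/(p\delta)$, and define the times
\[
t_i=\frac{i\ln n}{10\delta}\quad(i=1,2,3),\qquad t_4=\frac{5\alpha\ln n}{\delta},\qquad \Delta=\Lambda\ln n .
\]
Then $\alpha\ln n\le t_1<t_2<t_3<t_4<\Delta$. Let $n_T,n_M,n_C,n_K$ be the final numbers of timers, marked timers, clock agents and candidates.

\begin{lemma}\label{lem:classes}
W.h.p.\ the following hold. All agents have a class by time $t_1$. We have $|n_T-\delta n|\le n^{0.6}$, $|n_M-p\delta n|\le n^{0.6}$, and $n_C,n_K\ge n/3$. At all times, the numbers of timers created so far with opinion $x$ and with opinion $y$ differ by at most $n^{0.6}$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:known}. Now condition on all meetings, but not on their orientations. This fixes when each agent finishes recording, and each word is uniformly distributed. The words depend on $O(n)$ independent orientations, each affecting at most two words. By McDiarmid's inequality, each quantity in the lemma is within $n^{0.6}$ of its mean, except with probability $e^{-\Omega(n^{0.2})}$. The means of $n_C$ and $n_K$ are $n/2$ and $(1/2-\delta)n$. The difference in the last claim has mean $0$ and needs to be checked at no more than $n$ times.
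\end{proof}

We may generate the schedule from two independent families of Poisson processes. A pair uses the first family until both of its agents have a class, and the second afterwards. From now on we fix an outcome of the first family that satisfies Lemma~\ref{lem:classes}. This does not affect the law of the second family.

\begin{lemma}\label{lem:timer}
There is a constant $\varepsilon\in(0,1/10)$, depending only on $p$, such that w.h.p.:
\begin{enumerate}
\item at every time in $[t_2,t_3]$, at most $n/100$ clock agents are cold;
\item $|J|\le n^{1-2\varepsilon}$ from time $t_2$ on;
\item from time $t_4$ on, the timers are in consensus and all clock agents are cold;
\item $|J|\ge\sqrt n$ at time $t_4$, and all candidates are enabled by time $\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D$ be the difference between the numbers of timers with opinions $x$ and $y$, and let $B$ be the number of blank timers. By the drift computation in Lemma~\ref{lem:lottery}, $D(t)$ is the sum of the initial contributions of the timers created so far, the integral $\int_0^tDB/n\,ds$, and a martingale. The martingale has unit jumps at total rate at most $n$. By Freedman's inequality, w.h.p.\ it stays within $n^{0.6}$ of zero until $t_3$. Gr\"onwall's inequality then gives
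\[
|D(t)|\le2n^{0.6}e^{n_Tt_3/n}=n^{0.9+o(1)}\qquad(t\le t_3).
\]
So throughout $[t_1,t_3]$, each of $x$ and $y$ is held by at most $3/4$ of the timers.

Condition on such a trajectory of the timers. It depends only on meetings between timers. Distinct clock agents therefore still meet timers independently, each at rate $2n_T/n$ and with independent uniform partners.

For claim 1, fix $t\in[t_2,t_3]$. A clock agent has $30$ meetings with timers in $[t_1,t]$ with probability $1-o(1)$. It is thus cold at time $t$ with probability at most $2(3/4)^{30}+o(1)<1/1000$. By Chernoff bounds, w.h.p.\ at most $n/200$ clock agents are cold at each point of a grid of spacing $1/1000$, and at most $n/400$ interactions occur between consecutive grid points. This gives claim 1.

For claim 2, the number of meetings of a clock agent with timers in $[t_1,t_2]$ is Poisson with mean $(0.2+o(1))\ln n$. It is at least $0.1\ln n$, except with probability $n^{-\Omega(1)}$ for an absolute exponent. Split these meetings into blocks of $31$. Given the meeting times, each block independently has probability at least $p/2$ that its first $30$ meetings leave the agent hot and its last is with a marked timer. Such a block removes the agent from the junta. The probability of having no such block is at most
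\[
n^{-\Omega(1)}+(1-p/2)^{\lfloor(\ln n)/310\rfloor}\le n^{-3\varepsilon}
\]
for a suitable $\varepsilon$. These events are independent for distinct agents. A Chernoff bound gives claim 2, since nobody rejoins the junta.

For claims 3 and 4 we drop the conditioning on the timers. By Lemma~\ref{lem:known}, w.h.p.\ the timers reach consensus by time $t_3+2\alpha\delta^{-1}\ln n$. Within a further time $2\alpha\delta^{-1}\ln n$, every clock agent has $30$ meetings with timers. This gives claim 3.

Each clock agent independently meets no marked timer before $t_4$ with probability at least $e^{-4p\delta t_4}=n^{-20\alpha p}\ge n^{-1/4}$. W.h.p.\ at least $\sqrt n$ of them do so, and these remain in the junta. Finally, by Lemma~\ref{lem:known}, w.h.p.\ every candidate meets a marked timer in $[t_1,\Delta]$.
\end{proof}

We can now fix the remaining constants:
\begin{equation}\label{eq:const}
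h=\Bigl\lceil\frac{c+2}{\varepsilon}\Bigr\rceil,\qquad d=\Bigl\lceil\frac{6\Lambda+c+2}{\varepsilon}\Bigr\rceil,\qquad w=3d .
\end{equation}
For the analysis only, let $\theta=n^{\varepsilon}$. Note that $h\le d$ and $n^{c+2}\le\theta^h\le n^{c+3}$. The next lemma shows that the resets remove all early disorder.

\begin{lemma}\label{lem:clean}
W.h.p.\ all phases lie in $\{0,\dots,h-1\}$ at time $t_3$.
\end{lemma}

\begin{proof}
Give phase $j$ the weight $\theta^{\min(j,h)}$, and give $\bot$ the weight $\theta^h$. Let $\Phi$ be the total weight of the clock agents. Start at time $t_2$ with $|J|\le n^{1-2\varepsilon}$. Let $\sigma$ be the first time from then on at which more than $n/100$ clock agents are cold. Before $\sigma$, the drift of $\Phi$ has three parts.

Each clock agent meets hot clock agents at rate at least $2(n/3-n/100-1)/n\ge1/2$, and its weight then becomes $1$. So resets contribute at most $-(\Phi-n)/2$.

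When two cold agents meet without a tick, neither new weight exceeds the larger old weight. This is also true when $\bot$ is created, since one old phase is then at least $w\ge h$. The increase is thus at most the sum of the two old weights. These meetings contribute at most $(2/n)(n/100)\Phi=\Phi/50$.

A tick between $u\in J$ and $v$ increases $\Phi$ by at most $2\theta$ times the weight of $v$. Ticks contribute at most $(2/n)|J|\cdot2\theta\Phi\le4n^{-\varepsilon}\Phi$.

In total the drift is at most $n-\Phi/4$. So the drift of $e^{t/4}\Phi(t)$ is at most $ne^{t/4}$ before $\sigma$, which gives
\[
\E[\Phi(t_3)\mathbf 1_{\sigma>t_3}]\le n\theta^he^{-(t_3-t_2)/4}+4n\le5n .
\]
Here we used $(t_3-t_2)/4\ge\alpha\ln n\ge(c+3)\ln n$. By Markov's inequality, the probability that $\sigma>t_3$ and some agent has weight $\theta^h$ at time $t_3$ is at most $5n^{-c-1}$. Lemma~\ref{lem:timer} completes the proof.
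\end{proof}

From time $t_3$ on, we compare $P$ with an \emph{unrolled} process driven by the same schedule. In it, phases are nonnegative integers, case 2 of Rule 3 is omitted, case 3 takes the maximum, and ticks do not wrap around. Zones are read modulo $m$. The \emph{front} is the largest phase, and the \emph{spread} is the front minus the smallest phase. The two processes agree, with phases read modulo $m$, as long as the spread is less than $w$.

\begin{lemma}\label{lem:speed}
Start the unrolled process from any configuration with $|J|\le n^{1-2\varepsilon}$ and front $j$. W.h.p.\ the front stays below $j+d$ for time $2\Delta$.
\end{lemma}

\begin{proof}
Give phase $i$ the weight $\theta^i$, and let $\Psi$ be the total weight. Resets do not increase $\Psi$. As above, the drift due to adoptions is at most $2\Psi$, and that due to ticks is at most $4n^{-\varepsilon}\Psi$. Hence $e^{-3t}\Psi(t)$ is a nonnegative supermartingale, with initial value at most $n\theta^j$. By the maximal inequality, the front reaches $j+d$ within time $2\Delta$ with probability at most $ne^{6\Delta}\theta^{-d}\le n^{-c-1}$.
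\end{proof}

Apply Lemma~\ref{lem:speed} at time $t_3$. W.h.p.\ all phases stay below $h+d\le2d<w$ during $[t_3,\Delta]$. Then no zone is occupied in this interval, and nobody leaves the junta during $[t_4,\Delta]$. We obtain the following corollary.

\begin{corollary}\label{cor:start}
W.h.p.\ the two processes agree until time $\Delta$, and at that time the following hold. The timers are in consensus, all clock agents are cold forever, all candidates are enabled, all phases are below $2d$, and $\sqrt n\le|J|\le n^{1-2\varepsilon}$.
\end{corollary}

\subsection{The Rounds}

In this subsection we study the unrolled process, conditioned on a history that satisfies Corollary~\ref{cor:start}. Variables not mentioned there may have any values. Phases no longer decrease. Put
\[
r_0=\lceil (c/q)\ln n\rceil,\qquad r_1=\lceil 2(c+2)p^{-1}\ln n\rceil .
\]
We follow the process only while the front is at most $(r_1+1)m$.

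Let $s_j$ be the first time, not before $\Delta$, at which the front is at least $j$. If $j$ is the first phase of a zone, the zone \emph{opens} at time $s_j$, and its \emph{core} is the interval $[s_j+\Delta,s_j+2\Delta]$. \emph{Round $r$} begins when zone 1 opens for the $r$th time. It ends with the core of the following zone 3.

For each $j\le(r_1+1)m$ with $s_j<\infty$ we impose four requirements.
\begin{enumerate}
\item[(a)] If $j\ge2d$, then $s_{j+d}>s_j+2\Delta$.
\item[(b)] All phases are at least $j$ at time $s_j+\Delta$.
\item[(c)] Either $s_{j+1}\le s_j+2\Delta$, or the junta is empty at time $s_j+2\Delta$.
\item[(d)] If a zone opens at $s_j$, then during its core every clock agent meets a timer and every candidate meets a clock agent. If it is zone 2, then at the end of the core the votes are in consensus and every \texttt{seen} set contains the coins of all leaders.
\end{enumerate}
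A \emph{fault} occurs at the moment when a requirement is seen to be violated. A \emph{test} is a meeting of a timer with an armed junta member in zone 3.

\begin{lemma}\label{lem:rounds}
The probability of a fault is $O(n^{-c})$. Until the first fault, the following hold.
\begin{enumerate}
\item The spread is less than $w$. Hence the unrolled process agrees with $P$, and at most one zone is occupied at a time. During a core, all clock agents are in its zone.
\item Each junta member is tested exactly once per round. It leaves the junta if and only if the timer in a test is marked.
\item Round 1 takes place, and round $r+1$ takes place if the junta is nonempty at the end of round $r$. Round $r$ ends by time $2mr\Delta$.
\item Consider the leaders' coins when zone 2 opens. If they take exactly one value, no output changes in this round. Otherwise, the leaders at the end of the round are the candidates that hold a ticket at the end of the core of zone 2. No output changes between rounds.
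\item If the junta is empty at the end of a round, the configuration is silent after a further time $\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first derive the five claims from the requirements.

If the front is below $3d=w$, so is the spread. If the front is $j\ge3d$, then (a) and (b) for $j-d$ show that all phases are at least $j-d$. During the core of a zone with first phase $j$, all phases lie in $[j,j+d)$, again by (a) and (b). This proves claim 1.

By (d), every clock agent becomes armed in zone 1 and later meets a timer in zone 3. The first such meeting disarms it until the next round. Since nobody is hot, claim 2 follows. In particular, the junta does not change between the end of a round and the next opening of zone 3, nor before the first opening of zone 3. So a nonempty junta carries the front to that opening, at a cost of at most $2\Delta$ per phase by (c). Round $r$ ends by time $\Delta+2\Delta(rm-w)+2\Delta\le2mr\Delta$. This is claim 3.

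When zone 2 opens, zone 1 has been vacated. By (d), all \texttt{seen} sets are then empty, all tickets are $1$, and no vote is blank. At the end of the core of zone 2, each \texttt{seen} set equals the set of the leaders' coins, and the votes are in consensus. Tickets and \texttt{seen} sets then remain fixed until zone 1 opens again, by which time zone 3 has been vacated. Rule 4 and (d) give claim 4.

If the junta is empty at the end of a round, the front stays in zone 3 forever, and by (b) all phases are equal within time $\Delta$. All clock agents are unarmed, their logs are constant, and all candidates have executed the action of zone 3. No rule changes a state, which proves claim 5.

It remains to bound the probability that a given requirement causes the first fault. Requirement (a) holds w.h.p.\ by Lemma~\ref{lem:speed}, and (b) by Lemma~\ref{lem:known}. For (c), suppose that the front is still $j$ at time $s_j+\Delta$, so that all phases equal $j$. W.h.p.\ every clock agent meets another one within time $\Delta$, and a remaining junta member then causes a tick.

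The meetings in (d) occur w.h.p.\ by Lemma~\ref{lem:known}. In the core of zone 2, the votes are not all blank and follow the unrestricted majority rule, so w.h.p.\ they reach consensus within time $3\alpha\ln n$. Each of the at most two coin values reaches some clock agent, and then all of them, within time $6\alpha\ln n\le\Delta$ w.h.p. A union bound over the $O(\log n)$ requirements finishes the proof.
\end{proof}

Call a round \emph{lucky} if two things happen. First, if there are at least two leaders when zone 2 opens, their coins are not all equal. Second, exactly one candidate holds a ticket at the end of the core of zone 2. By Lemma~\ref{lem:rounds}, in the absence of faults a lucky round ends with one leader, and no output changes afterwards.

\begin{lemma}\label{lem:lucky}
For $r\le r_1$, the probability that there is no fault and that rounds $1,\dots,r$ all take place and are unlucky is at most $(1-q)^r$.
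\end{lemma}

\begin{proof}
Condition on a fault-free history up to the beginning of a round. It suffices to show that, with probability at least $q$, the round is lucky or a fault occurs by the end of the core of zone 2.

Reveal the meetings until zone 2 opens, but not their orientations. Since the timers are in consensus, this determines the phases, the junta, and whether a fault has occurred. Suppose that none has. Each vote and each coin was last set in zone 1 of this round, from the orientation of one meeting. These meetings are distinct, and they are determined by what we have revealed. Hence the votes and coins are independent fair bits. The set of leaders has not changed since the round began.

Take the opening of zone 2 as time $0$, and use the notation of Lemma~\ref{lem:lottery} for the votes. With probability at least $q_0/2$, the condition on the coins holds and $4\sqrt n\le|D(0)|\le5\sqrt n$. Condition on such a history up to time $0$.

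Let $\rho$ be the earliest of three times: the time of consensus, the time at which the front leaves zone 2, and $2\Delta$. Before $\rho$, no agent is in zone 1. A pair of clock agents is active if one of them is in zone 2. An agent becomes blank only in an active meeting, after which it is in zone 2 itself. Thus every pair containing a blank is active, and Lemma~\ref{lem:lottery} applies. By Markov's inequality, with probability at least $1/2$ we have $|D(\rho)e^{-A(\rho)}-D(0)|\le2\sqrt n$, and so
\[
2\sqrt n\le|D(\rho)|e^{-A(\rho)}\le7\sqrt n .
\]
If there is no consensus at time $\rho$, a fault has occurred. Otherwise $|D(\rho)|=n_C\in[n/3,n]$, and $z=e^{-2A(\rho)}$ satisfies
\[
4/n\le z\le441/n .
\]

Candidates never influence phases or votes. So we may condition further on all interactions after time $0$ that involve no candidate. This fixes $\rho$ and the set of blank agents at each time. The candidates still meet blank agents according to independent Poisson processes, each of rate $2B(t)/n$. All blank agents are in zone 2, so each candidate keeps its ticket with probability exactly $z$, independently of the others. Exactly one does so with probability
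\[
n_Kz(1-z)^{n_K-1}\ge\tfrac43(1-441/n)^n\ge e^{-441}.
\]
The product of the three bounds is $(q_0/2)(1/2)e^{-441}=q$.
\end{proof}

\begin{lemma}\label{lem:life}
With probability $1-O(n^{-c})$, there is no fault and the junta becomes empty in a round $R$ with $r_0\le R\le r_1$.
\end{lemma}

\begin{proof}
Whether a meeting with a timer is a test does not depend on which timer is met. We may therefore draw the outcomes of each agent's successive tests in advance. They are independent, and each is fatal with probability $n_M/n_T\in[p/2,2p]$. Some agent survives $r_1$ tests with probability at most $n(1-p/2)^{r_1}\le n^{-c-1}$. Each of the at least $\sqrt n$ junta members survives $r_0$ tests with probability at least $e^{-4pr_0}\ge n^{-1/4}$. So none does with probability at most $e^{-n^{1/4}}$. Now apply Lemma~\ref{lem:rounds}.
\end{proof}

\subsection{Completing the Proof}

To bound the unconditional expectation, we need a crude estimate for executions that go wrong. Its exponent must not depend on $c$.

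\begin{lemma}\label{lem:halt}
From every reachable configuration of $P$, the expected time until the last change of an output is $O(n^6)$.
\end{lemma}

\begin{proof}
We count steps. Any given meeting has probability at least $n^{-2}$ in each step. All agents have a class after $O(n^3)$ expected steps. If there is no marked timer, no candidate is ever enabled. If there are fewer than two clock agents, no zone is ever entered. In both cases no output changes.

Otherwise, the $k$ timers reach consensus after $O(k^2)$ expected interactions among themselves. For large $k$ this follows by repeating \cite[Theorem~1]{majority}. For bounded $k$ it holds because consensus is always reachable. So after $O(n^4)$ expected steps all clock agents are cold forever. From then on, a single $\bot$ spreads to all clock agents in $O(n^3)$ expected steps, and this freezes the outputs.

Call a configuration without $\bot$ \emph{wide} if two phases have cyclic distance at least $w$, and \emph{narrow} otherwise. In a wide configuration, the next step creates $\bot$ with probability at least $n^{-2}$. In a narrow one, all phases lie in an arc of length less than $w$, because $m=6w$. We call the leading end of this arc the front.

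Suppose that $u$ is in the junta. While the configuration is narrow and $u$ remains in the junta, the front advances within $O(n^2)$ expected steps. Indeed, two meetings of $u$ with another clock agent suffice, where that agent is chosen at the front if $u$ is not there. Agent $u$ lags by less than $w$ and moves by less than $w$ at a time, so it skips no zone.

Consider the following attempt: wait until $u$ is in zone 1, take one step, wait until $u$ is in zone 3, and take one more step. If the configuration is wide at some point while we wait, take one step and end the attempt. Also end it as soon as $u$ leaves the junta. An attempt takes $O(n^2)$ expected steps. It creates $\bot$ or removes $u$ with probability at least $n^{-4}$, since $u$ is removed if both single steps are meetings of $u$ with a marked timer. Hence, after $O(n^7)$ expected steps, $\bot$ exists or the junta is empty.

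With an empty junta, $O(n^2)$ expected steps create $\bot$ or lead to a narrow configuration. In the latter case all phases are equal, and fixed forever, after $O(n^3)$ more. Outputs can then change only if this phase is in zone 3, where tickets and \texttt{seen} sets are fixed. Each candidate changes its output at most once more, and does so within $O(n^2)$ expected steps if at all. The total is $O(n^7)$ steps, that is, $O(n^6)$ time.
\end{proof}

\begin{theorem}\label{thm:main}
Proposition~\ref{prop:goal} is true. In particular, for every constant $c$, some finite-state protocol converges in $O(\log n)$ expected parallel time and succeeds with probability $1-O(n^{-c})$.
\end{theorem}

\begin{proof}
Let $G$ be the event that the conclusions of Lemma~\ref{lem:classes}, Corollary~\ref{cor:start} and Lemma~\ref{lem:life} hold. Then $\Pr(G)=1-O(n^{-c})$. On $G$, protocol $P$ agrees with the unrolled process and is silent by time $H=(2mr_1+1)\Delta=O(\log^2n)$.

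Let $r\le r_0$. By Lemma~\ref{lem:lucky}, with probability at least $1-(1-q)^r-O(n^{-c})$, the event $G$ holds and one of the first $r$ rounds is lucky. The execution then succeeds and converges by time $2mr\Delta$. Since $(1-q)^{r_0}\le n^{-c}$, this gives claims 2 and 3 for a suitable $C$.

Let $\tau$ be the time of the last output change. On $G$ we have $\tau\le2m\Delta N$, where $N$ is the index of the first lucky round, or $N=R$ if there is none. Lemma~\ref{lem:lucky} gives $\E[N\mathbf 1_G]\le1/q$. The configuration at time $H$ is silent except with probability $O(n^{-c})$. Applying Lemma~\ref{lem:halt} at that time, we get
\[
\E[\tau]\le\E[\min(\tau,H)]+O(n^{6-c})\le\frac{2m\Delta}{q}+O(Hn^{-c})+O(n^{6-c})=O(\log n).\qedhere
\]
\end{proof}

Stopping the clock after constantly many rounds gives stabilization in logarithmic time.

\begin{theorem}\label{thm:stab}
For every constant $\eta>0$ there is a finite-state protocol that, for all large $n$, reaches a silent configuration with one leader within $O(\log n)$ parallel time with probability at least $1-\eta$.
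\end{theorem}

\begin{proof}
Take $c=6$ and an integer $K\ge1$ with $(1-q)^K\le\eta/2$. Use the rules of the unrolled process from the start, with phases $0,\dots,Km$ and no tick at phase $Km$. This is a finite-state protocol.

Lemmas~\ref{lem:classes} and~\ref{lem:timer} do not depend on the phase rules. The proof of Lemma~\ref{lem:clean} applies unchanged, without the case of $\bot$. From time $t_3$ until the front reaches $Km$, the protocol is the unrolled process. For large $n$ we have $r_0>K$. By Lemmas~\ref{lem:rounds}--\ref{lem:life}, with probability at least $1-\eta/2-O(n^{-6})$, the front reaches $Km$ in $O(\log n)$ time, without a fault and after a lucky round. No output changes afterwards.

W.h.p.\ all clock agents reach phase $Km$ within a further time $\Delta$. This phase is in no zone and permits no tick, so the configuration is silent.
\end{proof}

\section{Lower Bound}

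Theorem~\ref{thm:stab} is time-optimal by~\cite{SM}. That result concerns stabilization, so we record the corresponding fact for convergence. It is a simple consequence of a theorem of Doty~\cite{Doty}.

\begin{theorem}\label{thm:lower}
For every finite-state protocol, the probability of succeeding with convergence time at most $\frac13\ln n$ is $o(1)$.
\end{theorem}

\begin{proof}
Call a state \emph{producible} if it lies in the smallest set that contains the initial state and is closed under transitions. If no leader state is producible, the protocol never succeeds. Otherwise we use Doty's theorem: there is a constant $\beta>0$ such that, with probability $1-o(1)$, every producible state is held by at least $\beta n$ agents at time $1$.

Let $Z$ count the agents that are leaders at time $1$ and have no interaction during the next $t=0.4\ln n$ time units. A given agent is idle with probability $\pi=e^{-2(n-1)t/n}\ge n^{-0.8}$, and two given agents are both idle with probability $\pi^2e^{2t/n}$. By Chebyshev's inequality, $Z\ge2$ with probability $1-o(1)$. Also, more than $\frac13n\ln n$ steps occur by time $1+t$ with probability $1-o(1)$.
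\end{proof}

\section{Conclusion}

With polynomially small error, the optimal expected convergence time of finite-state leader election is $\Theta(\log n)$. With any constant error, the optimal stabilization time is $\Theta(\log n)$, whether the number of states is constant or unbounded. We have not determined whether a finite-state protocol can combine $O(\log n)$ expected convergence time with error $n^{-\omega(1)}$.

\end{document}
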